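# Encounter Complexity of Mapping with Biobotic Networks: A Passive Lower Bound and the Gain from Start/Stop Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirafzoon, Bozkurt and Lobaton map an unknown environment from the times at which randomly moving agents come within a detection radius $r$ of one another. We study how many such encounters are needed as $r\to0$. Our agents are non-interacting points that perform correlated random walks from uniform starting states, in a smooth planar domain with diffusely reflecting walls. Encounter times are exact.

In a passive network, each agent either always moves or is a static landmark. We prove that the first $r^{-1+\epsilon}$ encounters of at most $r^{-1+\epsilon}$ such agents asymptotically reveal nothing but the area of the domain. In particular, no estimator can tell a disc from an annulus of equal area. The shortest-path encounter metric attains this exponent.

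Feedback removes the barrier. Suppose that start and stop commands act instantly and that a stopped agent keeps its heading. Then, for all sufficiently small $r$ and with high probability, six agents find the exact coordinates of a $\delta$-dense sample, up to congruence, from $O(\delta^{-2}\log(1/\delta))$ encounters. The constant depends on the domain and the confidence level, but not on $r$.

## I. Introduction

Insects carrying wireless backpacks, known as biobots, can reach parts of a collapsed building that are closed to larger robots and to positioning signals. Dirafzoon, Bozkurt and Lobaton [1], building on [2], proposed to map such places from encounters alone. Agents wander at random and report when they come within distance $r$ of one another. A few are stopped permanently to serve as landmarks. Shortest paths in the resulting encounter graph estimate geodesic distances, and persistent homology then exposes the obstacles.

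The convergence theorems of [1] assume a sufficiently rich encounter graph and neglect $r$. They leave open how many encounters a map requires, and whether a better estimator could manage with fewer. The question matters most when $r$ is small. The simulations in [1], for example, use a radius of 1 cm in an arena 50 m wide.

Several neighboring problems have been studied. Guillaume [3] gives minimax observation times for recovering homology from a reflected Brownian path whose positions are seen. Benjamini et al. [4] extract spectral information about a graph from return times. Encounter rates estimate population density [5] and govern the spread of information in robot teams [6]. Meyerson [7] shows that complete data on collisions of particles fired along geodesics, with chosen delays, determine a suitable manifold. To our knowledge, no bounds on the number of encounters needed for mapping were known in the setting of [1].

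We obtain such bounds for non-interacting point agents in a smooth planar domain, with diffuse walls and exact clocks. For a fixed, sufficiently small mapping error and a fixed confidence level, they read as follows.

| Network | Encounters | Time, for a fixed team |
|---|---|---|
| Passive, at most $r^{-1+\epsilon}$ agents | $r^{-1+o(1)}$ | $r^{-2+o(1)}$ |
| Start/stop feedback, six agents | $O(1)$ | $\Theta(r^{-1})$ |

The passive lower bound holds for every estimator, every proportion of landmarks, and every pair of domains of equal area. The estimator of [1] matches its exponent. The feedback protocol uses only the two commands already present in [1], but requires that they act instantly and preserve the heading.

The lower bound is analogous to results on the indistinguishability of geometric and Erdős–Rényi graphs [8]. Its proof borrows conditioning on a rare event from Poisson approximation [9], expansion along paths from disagreement percolation [10], and the control of recollisions from kinetic theory (see, e.g., [11]). The protocol adapts the practice of letting robots take turns as landmarks [12]. Stop-and-move localization with a mirror ambiguity appears, for range sensors, in [13]. Timing two particles so that they collide is the idea behind [7]. Here the agents can be neither aimed nor observed between encounters.

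Section II collects background, and Section III fixes the model. Section IV outlines the approach and gives the basic estimates. Passive networks are analyzed in Section V and feedback in Section VI. Section VII draws the topological consequences, and Section VIII concludes.

## II. Mathematical Background

### A. Smooth Domains and Persistence

An *environment* $M$ is the closure of a bounded connected open subset of $\mathbb R^2$ with $C^2$ boundary. Its area is $|M|$ and its geodesic distance is $d_M$. Write $A^t$ for the closed $t$-neighborhood of $A$. A set $P\subset M$ is *$\delta$-dense* if $M\subset P^\delta$.

Both $M$ and $\partial M$ have positive reach, so some $R>0$ has the following properties [14], [15].

- **(G1)** Every point of $M$ lies in a disc of radius $R$ contained in $M$.
- **(G2)** If $x,y\in\partial M$ and $\nu$ is the unit normal at $x$, then $|\nu\cdot(y-x)|\le|y-x|^2/2R$.
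- **(G3)** If $x,y\in M$ and $|x-y|<2R$, then $d_M(x,y)\le2R\arcsin(|x-y|/2R)$.
- **(G4)** The inclusion $M\subset M^t$ is a homotopy equivalence for $t<R$.

The bottleneck distance between the Vietoris–Rips persistence diagrams of two compact metric spaces is at most twice their Gromov–Hausdorff distance $d_{GH}$ [16].

### B. Total Variation

Let $\mathcal L(\cdot)$ denote a law and $\|\cdot\|$ total variation distance, with values in $[0,1]$. If $Y$ is a function of $U$ with a distinguished value $\emptyset$, then for any $Z$,
$$\|\mathcal L(Y,Z)-\mathcal L(Y)\otimes\mathcal L(Z)\|\le2\,\mathbb E\big[1_{Y\ne\emptyset}\,\|\mathcal L(Z|U)-\mathcal L(Z)\|\big].\tag{1}$$
Indeed, the left side equals $\mathbb E\|\mathcal L(Z|Y)-\mathcal L(Z)\|$. The signed measure inside has mean zero, so the event $Y=\emptyset$ contributes no more than its complement. Convexity then replaces $Y$ by $U$.

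## III. Problem Formulation

### A. Motion Model

We use the correlated random walk of [1], in units where the speed and the characteristic segment length equal 1. The *state* of an agent is its position and heading. A moving agent travels straight and *turns* at rate 1 to a uniform heading.

At the wall, it takes a new inward heading with density $\frac12\cos\theta$, where $\theta$ is measured from the normal. Turns and wall hits are *scatterings*, and the segments between them are *flights*. A stopped agent keeps its state.

Agents do not deflect one another or stop spontaneously. Their initial states are independent, with the uniform law $\sigma$ on $M\times S^1$.

The law $\sigma$ is stationary, and the stationary walk is invariant under reversing time and headings (compare [17]). To see this, note that the density of a path is a product of factors unchanged by reversal. These are $e^{-\ell}/\ell$ for a complete flight of length $\ell$, $e^{-\ell}$ for each end segment, $1/2\pi$ for a turn, and $\frac12\cos\theta_{\rm in}\cos\theta_{\rm out}$ for a wall hit.

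### B. Sensing and Processing

An *encounter* is a maximal time interval during which two agents are at distance less than $r$. As in [1], the *record* lists both identities and both endpoints of every encounter.

A *passive* network has $N\ge2$ agents. Of these, $n\ge1$ are *movers*, which never stop, and the rest are *landmarks*, which never move. In a *feedback* network, a controller sees the record as it grows and may start or stop any agent instantly.

### C. Objective

The goal is to estimate $(M,d_M)$ and its Betti numbers from few encounters, as $r\to0$ with $M$ fixed. Positive constants $c,C$ may depend on $M$ and other fixed parameters, but never on $r$, $N$, $n$ or the running time $T$.

Put $L=\log^2(1/r)$. We write $A\lesssim B$ if $A\le L^CB$ for small $r$. A quantity is *negligible* if it is $O(r^k)$ for every $k$.

## IV. Methodology

A path away from the wall meets an independent stationary agent at a rate that does not depend on the path. Tree-like patterns of encounters therefore say almost nothing about shape. Information comes from cycles, and in a passive network a cycle closes by chance with probability about $r$. Feedback closes cycles deliberately: it measures the lines of two agents and sends both to the crossing point.

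Both arguments use the following estimates.

**Lemma 1.** *From any initial state:*

*(a) a mover scatters more than $C(1+t)+k$ times in time $t$ with probability at most $e^{-ck}$;*

*(b) its law at time $t$ is within $Ce^{-ct}$ of $\sigma$.*

*Proof.* After a scattering, with probability at least $c$, the mover heads within $\pi/3$ of the direction to the center of the disc in (G1) and flies at least $R/2$. At most $2t/R+1$ such flights begin in time $t$. A binomial tail bound gives (a).

Choose $\rho<R/20$ so small that the set $M_\rho$ of points at distance at least $\rho$ from the wall is connected. A flight as above enters $M_\rho$. From any state at $x\in M_\rho$, paths with three turns show that the law at each time in $[\rho/2,\rho]$ dominates $c\sigma$ on $B(x,\rho/8)\times S^1$.

Chaining these discs gives a time $t_0$ and a disc $B$ such that, from every state, the law at $t_0$ dominates $c\sigma$ on $B\times S^1$. This is Doeblin's condition, which gives (b). ∎

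*Aiming estimate.* Let two points be at distance at least $b$, and let the second have a given velocity $v'$ of norm 0 or 1. Consider the unit velocities $v$ of the first for which uniform motion brings the points within distance $\rho$. They form a set of measure at most
$$C\rho/b.\tag{2}$$
Indeed, the direction of $v-v'$ is confined to an arc of this order, and it rotates at least half as fast as $v$.

*Flux formula.* A *pass* of two agents is a time $t$ at which their relative position has length $y<r$ and is perpendicular to their nonzero relative velocity. Its *mark* is $(t,g,y)$, where $g$ is the relative speed. Two uniform motions have at most one pass.

Fix the path of one agent, and let the other be an independent stationary mover. The mean number of passes with given time, heading $v$ and signed offset $y$ is the swept volume
$$\frac{g}{2\pi|M|}\,dt\,dv\,dy,\tag{3}$$
restricted to positions in $M$. The same formula holds, with $g=1$, for a uniform landmark and a fixed moving path. The mean measure of marks is therefore at most
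$$\mu=\frac{2g}{|M|}\,dt\,\kappa(dg)\,dy,\qquad 0<y<r,\tag{4}$$
with equality while the fixed path is farther than $r$ from the wall. Here $\kappa$ is the law of the relative speed. By isotropy, it depends only on whether the pair contains a landmark.

Now consider a tree of independent stationary agents, with one pass on each edge. Integrating out leaves shows that the joint mean measure of the marks is at most the product of the measures (4). This remains true given the path of any one agent. We call this argument *peeling*.

## V. Passive Estimation and Analysis

### A. Cycles of Passes

A *block* is a time interval of length $L$. Peeling shows that a tree of $k$ passes in prescribed blocks has probability $\lesssim r^k$. Cycles obey the same bound.

**Lemma 2.** *Fix $k\ge2$. Let $\xi_1,\dots,\xi_k$ be independent stationary agents, put $\xi_{k+1}=\xi_1$, and suppose no two consecutive agents are landmarks. For any blocks $J_1,\dots,J_k$, the probability that there are distinct passes of $\xi_l,\xi_{l+1}$ in $J_l$ for all $l$ is $\lesssim r^k$.*

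*Proof.* Extend the walks to all real times. The pass times are almost surely distinct. Call the earliest pass $\alpha^-$, the latest $\alpha^+$, and the others *middle* passes. At the cost of a factor $k^2$, fix the indices of $\alpha^\pm$. Let $t^\pm$ be their times and $g^\pm$ their relative speeds.

Let $d^-$ be the time from $t^-$ to the next middle pass or the next scattering of an agent of $\alpha^-$, whichever comes first. Define $d^+$ likewise, going backward from $t^+$. Put
$$b^\pm=g^\pm d^\pm\le2\operatorname{diam}M.$$
By reversibility it suffices to treat cycles with $b^-\le b^+$. Deleting $\alpha^+$ leaves a *path* of $k-1$ passes, whose two end agents are those of $\alpha^+$.

*Step 1: small values of $b^-$ are rare.* We claim that
$$\mathbb E\,\#\{\text{paths with }b^-\le b\}\lesssim b\,r^{k-1}.\tag{5}$$
If $b^-\le b$, then $t^-$ precedes a middle pass, or a scattering of an agent of $\alpha^-$, by at most $b/g^-$. For any fixed time $s$, the factor $g$ in (4) gives
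$$\mu\{0\le s-t\le b/g\}\le Crb.$$
For a middle pass, (5) now follows by peeling. For a scattering, peel toward the scattering agent. It has $O(L)$ relevant scatterings on average, by Lemma 1(a).

In particular, (5) disposes of cycles with $b^+\le8r$. The others fall into $O(\log(1/r))$ classes $b/2<b^+\le b$ with $b\ge16r$. Fix one class.

*Step 2: closing the path.* For a moving end agent, define its *release times* to be the time of its pass in the path and its later scattering times. Let $s$ be the last release time of either end agent before $t^+$. Let $i$ be an agent released at $s$, and $j$ the other end agent.

Both move uniformly on $[s,t^+]$. If $k=2$, then $s$ is a scattering time, because two uniform motions have only one pass. For every $k$ we have $t^+-s\ge d^+$. The distance between $i$ and $j$ at time $s$ is therefore at least $g^+(t^+-s)>b/2$. There are three cases.

*(i) Agent $i$ scatters at $s$.* Condition on all other trajectories and on that of $i$ up to $s$. This determines the path and $b^-$, since $b^-$ involves $i$ only up to its first scattering after its pass. The new heading has bounded density, so by (2) it closes the cycle with probability at most $Cr/b$. Given the trajectory of $i$ up to that first scattering, the mean number of candidate times $s$ is $O(L)$. With (5), the total is $\lesssim r^k$.

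*(ii) The pass of $i$ is a middle pass at time $s$.* Then $b^-$ depends on $i$ only through $s$. Condition on all other trajectories and integrate out $i$ using (3). At time $s$, agent $i$ is within $r$ of its neighbor in the path. So (2), with radius $2r$, confines its heading to a set of measure $Cr/b$. The intensity of this pass drops from $Cr\,ds$ to $C(r^2/b)\,ds$. The calculation in Step 1 then gives $\lesssim r^k$.

*(iii) The pass of $i$ is $\alpha^-$ and $s=t^-$.* Here $k\ge3$. Also $j$ is a landmark, since otherwise its pass would be a later release. Hence $g^+=1$ and $8r<t^+-t^-\le\operatorname{diam}M$.

Reclassify these cycles dyadically by $b'/2<t^+-t^-\le b'$. As in (ii), the pass $\alpha^-$ has intensity at most $C(r^2/b')\,dt^-$. It must precede a middle pass by at most $b'$, so integrating it out gives $Cr^2$. Peeling the other $k-2$ passes gives $\lesssim r^k$. ∎

### B. Removing the Dependence

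Fix $\epsilon\in(0,1)$ and assume that
$$N\le r^{-1+\epsilon},\qquad m:=rnNT\le r^{-1+\epsilon}.\tag{6}$$
Round $T$ up to a multiple of $L$. This only adds information, and it leaves $m\le2r^{-1+\epsilon}$ because $rN^2L\le r^{-1+2\epsilon}L$. Divide $[0,T]$ into blocks.

A *piece* is either a landmark or a mover during one block. Let $U_v$ be the position or trajectory of piece $v$. The distance between two pieces of one mover is the difference of their block numbers. Pieces of different agents are infinitely far apart. Let $\bar v$ be the set of pieces within distance 1 of $v$.

We modify each mover as follows. Its states at the block endpoints are drawn independently from $\sigma$, and each block is filled in from the conditional law given its endpoints. Where that law is undefined, any unit-speed polygonal path in $M$ is used. By Lemma 1(b), the law of the whole system changes negligibly. After the modification, **any set of pieces is independent of all pieces at distance at least 2 from it**.

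A *link* $e$ consists of a block and two agents, not both landmarks. It joins two pieces. Let $Y_e$ be the set of marks of its passes, and put $I_e=1_{Y_e\ne\emptyset}$.

Let $\mu_e$ be the measure (4) on the block of $e$. Let $Q_e$ be the law that equals $\mu_e$ on one-element sets and gives its remaining mass to $\emptyset$. For a set $F$ of links, put $Q_F=\bigotimes_{e\in F}Q_e$. These laws depend on $M$ only through $|M|$.

**Lemma 3.** *Let $u$ be either end of $e$. Put $p=5rL/|M|$ and $h_e=\|\mathcal L(Y_e|U_u)-Q_e\|$. Then $\mathbb E[I_e|U_u]\le p$ and $\mathbb Eh_e\lesssim r^2$.*

*Proof.* Up to negligible errors, we may use the unmodified walks. The mass of $\mu_e$ is $|\mu_e|\le4rL/|M|$, which gives the first claim.

The conditional law of $Y_e$ is at most $Q_e$ on one-element sets and at least $Q_e$ elsewhere. Hence
$$\mathbb Eh_e=|\mu_e|-\mathbb P(|Y_e|=1)=\big(|\mu_e|-\mathbb E|Y_e|\big)+\mathbb E\big[|Y_e|\,1_{|Y_e|\ge2}\big].$$
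The first term is at most $Crp$, since $u$ spends an expected fraction $O(r)$ of its time within $r$ of the wall. For the second, $|Y_e|$ is at most one more than the number of scatterings. Lemma 1(a) and Lemma 2 with $k=2$ bound this term by $\lesssim r^2$. ∎

A *chain* of length $k\ge0$ is a sequence $\chi=(v_0,e_1,v_1,\dots,e_k,v_k)$. Its pieces $v_l$ are at mutual distance at least 5, and $e_l$ joins a piece of $\bar v_{l-1}$ to $v_l$. Put
$$S=\bigcup_l\bar v_l,\qquad W=\prod_{l=1}^k(I_{e_l}+p).$$
Let $F$ be a set of links not in $\chi$. Let $F_1$ consist of those touching $\bar v_k$, and let $F_0=F\setminus F_1$. Define
$$\Delta(\chi,F)=\|\mathcal L(Y_F|U_S)-\mathcal L(Y_{F_0}|U_S)\otimes Q_{F_1}\|,\qquad D(\chi)=\max_F\mathbb E[W\Delta(\chi,F)].$$

A link $e$ outside $\chi$ that touches $\bar v_k$ is *extending* if its other end is at distance at least 5 from every $v_l$. It then defines a longer chain $\chi e$. Otherwise it is *closing*.

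**Lemma 4.** *Suppose $e$ is extending and $F$ avoids the links of $\chi e$. With $h_e$ taken at the end of $e$ in $\bar v_k$,*
$$\mathbb E\big[W\,\|\mathcal L(Y_e,Y_F|U_S)-Q_e\otimes\mathcal L(Y_F|U_S)\|\big]\le\mathbb E[Wh_e]+2D(\chi e).\tag{7}$$
*For bounded $k$, we also have $D(\chi)\lesssim r^k$ and*
$$D(\chi)\le L^Cr^{k+1}+\sum_{e\text{ extending}}\big(L^Cr^{k+2}+2D(\chi e)\big).\tag{8}$$

*Proof.* Let $v$ be the new end of $e$. Split $F=F_0\cup F_1$ with respect to $\bar v$, and write $\Delta=\Delta(\chi e,F)$.

The pair $(U_S,Y_{F_0})$ is independent of $U_v$. By convexity, $\mathcal L(Y_{F_0}|U_S)\otimes Q_{F_1}$ is therefore within $\mathbb E[\Delta|U_S,U_v]$ of $\mathcal L(Y_F|U_S,U_v)$. It is also within $\mathbb E[\Delta|U_S]$ of $\mathcal L(Y_F|U_S)$.

Apply (1) conditionally on $U_S$. The norm in (7) is at most
$$h_e+2\,\mathbb E\big[I_e\big(\mathbb E[\Delta|U_S,U_v]+\mathbb E[\Delta|U_S]\big)\,\big|\,U_S\big]\le h_e+2\,\mathbb E[(I_e+p)\Delta\,|\,U_S].$$
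Multiplying by $W$ and averaging proves (7).

The families $\bar v_0,\dots,\bar v_k$ are independent. Integrating them out in order, with Lemma 3, gives
$$D(\chi)\le\mathbb EW\le(2p)^k,\qquad\mathbb E[Wh_e]\le(2p)^k\,\mathbb Eh_e\lesssim r^{k+2}.$$

For (8), take the links of $F$ that touch $\bar v_k$ one at a time, and replace each $Y_e$ by an independent variable of law $Q_e$. By the triangle inequality, it suffices to add up the costs. An extending link costs at most (7). A closing link costs at most $\mathbb E[W(I_e+p)]$, since nothing changes when both variables are empty.

There are $O(k)$ closing links. The other end of such a link is within distance 2 of at most one $v_l$. Add it to that family if there is one, and otherwise make it a family of its own.

The families remain independent. Up to negligible error, they are portions of independent stationary agents. The $k+1$ links form a multigraph on these families with at most one cycle. Expand $W(I_e+p)$, integrate out the leaves in each term, and apply Lemma 2 to any remaining cycle. Each term is $\lesssim r^{k+1}$, which proves (8). ∎

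### C. The Lower Bound and Its Sharpness

**Theorem 1 (Passive records reveal only the area).** *Let $M$ and $M'$ be environments of equal area, and fix $\epsilon\in(0,1)$. For a passive network satisfying (6), the laws of the records on $[0,T]$ in $M$ and $M'$ are at total variation distance $\lesssim r^\epsilon$.*

*Proof.* Let $\Lambda_k$ be $r^k$ times the number of chains of length $k$ in which $v_1$ is a piece of a mover. Then $\Lambda_1\le Cm$.

A chain ending at a mover has at most $3N$ extensions. A chain ending at a landmark has at most $nT/L$, and all of them lead to movers. A step from a mover therefore contributes a factor $\lesssim Nr\le r^\epsilon$. A step to a landmark together with the following step contributes $\lesssim Nr\cdot nTr=mr\le2r^\epsilon$. Hence, for bounded $k$,
$$\Lambda_k\lesssim m\,r^{\epsilon(k-1)/2}.$$

Now replace every $Y_e$, one at a time, by an independent variable of law $Q_e$. Orient $e$ from $v_0$ to a mover piece $v_1$. By convexity, the cost of replacing it is bounded by (7) for the chain $(v_0)$. Iterate (8) up to length $K=\lceil1+2/\epsilon\rceil$, and use $D\lesssim r^K$ there. This gives
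$$\Big\|\mathcal L\big((Y_e)_e\big)-\bigotimes_eQ_e\Big\|\lesssim r\sum_{k=1}^K\Lambda_k+\Lambda_K\lesssim mr\le2r^\epsilon.$$

It remains to recover the record from the passes, in the unmodified system. The probability that two agents are within $r$ at time $0$ or $T$ is $O(N^2r^2)$. The probability that a mover scatters within $r$ of another agent is $O(nNTr^2)$. Both are $O(r^\epsilon)$.

Outside these events, the encounters are exactly the intervals with endpoints $t\pm\sqrt{r^2-y^2}/g$, one for each mark $(t,g,y)$. So the law of the record is within $\lesssim r^\epsilon$ of a law that depends on the environment only through its area. ∎

**Corollary 1.** *Let $|M|=|M'|$, and let a passive network have $N\le r^{-1+\epsilon}$ agents. Any test between $M$ and $M'$ based on the first $r^{-1+\epsilon}$ encounters has error probabilities summing to $1-o(1)$.*

*In particular, take a disc and an annulus of equal area. Every estimator of the first Betti number fails on one of them with probability at least $1/2-o(1)$. So does every estimator of the metric space that is required to have Gromov–Hausdorff error below $d_{GH}(M,M')/2$.*

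*Proof.* Apply Theorem 1 with $\epsilon/2$, choosing $T$ so that $m=r^{-1+\epsilon/2}$. Under $\bigotimes Q_e$, the number of encounters is a sum of independent indicators with mean at least $cm$. It exceeds $2r^{-1+\epsilon}$ with probability $1-o(1)$. A successful estimator of either kind would give a successful test. ∎

The landmarks in [1] are selected from the communication graph. In our regime, the graph of agents within distance $r$ at time 0 has no edges with probability $1-o(1)$. Selection from that graph therefore does not affect the corollary.

The *encounter metric* of [1] joins two encounters that share an agent. The weight is zero if that agent is a landmark, and is otherwise the difference of their midpoint times. Distances are lengths of shortest paths. This metric attains the exponent in Corollary 1.

**Theorem 2.** *Fix $M$ and $\delta,\eta\in(0,1)$. There is a number $N_l$ such that the following holds for small $r$, with probability at least $1-\eta$. One mover and $N_l$ landmarks produce $O(L^2/r)$ encounters in time $L^2/r^2$. The landmarks are $\delta$-dense, and the encounter metric between them is within $\delta$ of $d_M$.*

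*Proof.* Paths can be pushed off a $C^2$ wall with arbitrarily small extra length. So, for large $N_l$, two things hold with probability at least $1-\eta/2$. The landmarks are $\delta$-dense, and any two are joined by an interior polygon through landmarks of length at most $d_M+\delta$.

Consider two landmarks joined by an interior segment. By Lemma 1(b) and (3), each period of length $2L$ contains a single flight past both with conditional probability at least $cr^2$. Thus every such pair is traversed, with probability $1-o(1)$. The encounter metric is then at most $d_M+\delta$.

A shortest path needs at most $N_l$ edges of nonzero weight. By (G3), each underestimates $d_M$ by at most $Cr$. Finally, Markov's inequality bounds the number of encounters. ∎

## VI. Geometric Estimation with Feedback

### A. Position Estimation

The protocol moves one agent at a time. For certain stopped agents, called *stations*, the controller keeps a *nominal state* in a coordinate plane of its own. Whenever it runs an agent that has a nominal state, it advances that state as if no scattering occurred.

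**Handover from a station $a$ to a spare agent $f$.** Run $f$ for time $L$, and then until it begins an encounter with $a$. From that instant, run $f$ for time $3r$, then $a$ for $6r$, then $f$ for $6r$. The handover *succeeds* if each of these three runs contains a complete encounter of the pair.

Let $z$ be the position of $f$ relative to $a$ when the first of these encounters begins. Let $v_f,v_a$ be the headings and $\theta$ the angle between them. At the midpoint of the $j$th encounter, let $s_j$ be the total distance that the running agent has covered since that instant.

If neither agent scatters, the relative position at each midpoint is perpendicular to the running agent's heading. This gives
$$z\cdot v_f=-s_1,\qquad z\cdot v_a=s_2-3r\cos\theta,\qquad\cos\theta=\frac{s_3-s_1}{6r}.\tag{9}$$
For nonparallel headings, (9) determines the state of $f$ up to reflection in the line of $a$. The controller tosses a coin to choose its nominal state. Inconsistent data count as failure.

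Without scattering, success depends only on $\theta$ and on the signed offset of the line of $f$ from $a$, measured in units of $r$. The success set is open and does not depend on $r$. It contains every offset in $(-1,1)$ when $\theta=0$, because the agents then overtake each other in turn. Hence the success probability $q(\theta)$ for a uniform offset is lower semicontinuous, and $q(0)=1$.

**Step from an ordered pair of stations $(a,a')$.**

1. Hand over from $a$ to $f$ and from $a'$ to $f'$.
2. Declare failure unless both handovers succeed and the nominal forward rays of $f,f'$ cross at a point $x$, at respective distances $\ell,\ell'\in(r,1)$.
3. Run $f'$ for time $\ell'$, and then run $f$ for time $\ell$.
4. The step *succeeds* if an encounter of $f$ and $f'$ begins exactly at time $\ell-r$ of the last run. In that case, output $x$ and make $f'$ a station.

**Base.** Run agent 1 for time $L$ and give it an arbitrary nominal state. Hand over to agent 2, run agent 2 for a uniform time in $(0,1/2)$, and take a step from $(1,2)$. Repeat the whole attempt until it succeeds, counting each attempt as one step. Agents 1 and 2 then remain stations permanently.

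**Expeditions.** Start with a step from $(1,2)$. After a successful step from $(a,a')$, continue from $(a',f')$. After a failure, begin a new expedition from $(1,2)$.

Six agents suffice: two for the base, two current stations and two spares. None of these rules uses knowledge of $M$.

### B. Analysis

We first show that waiting for a spare agent costs few encounters.

**Lemma 5.** *For small $r$, any $x\in M$ and any initial state, a mover visits $B(x,r)$ at most 3 times on average during time $L$. If $x$ is farther than $\sqrt r$ from the wall, then uniformly with probability $1-o(1)$ no flight after the first meets this disc during that time.*

*Proof.* Let $\rho\in\{r,\sqrt r\}$, and let $X_t$ be the mover's position. By (2), the mean number of flights that begin with a turn and meet $B(x,\rho)$ is at most
$$C\,\mathbb E\int_0^L\min\{1,\rho/|X_t-x|\}\,dt\lesssim\rho.$$
Here we used that each flight contributes $O(\rho\log(1/\rho))$ to the integral. Flights that begin at the wall outside $B(x,\sqrt r)$ contribute $\lesssim\sqrt r$ visits to $B(x,r)$, again by (2). This proves the second claim.

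For the first claim, it remains to count wall hits inside $B(x,\sqrt r)$. At most one ends the first flight. On average, $\lesssim\sqrt r$ of them end flights begun by a turn. A flight from a wall point $y$ lands at a wall point $y'$ with density at most $\cos\theta\cos\theta'/(2|y-y'|)$, which is bounded by (G2). Such flights also contribute $\lesssim\sqrt r$. The mean number of visits is thus at most $2+o(1)$. ∎

**Lemma 6.** *Let $x$ be farther than $\sqrt r$ from the wall. From any state, run a mover for time $L$ and then until it enters $B(x,r)$. Its heading and scaled offset at entry are, uniformly, within $o(1)$ in total variation of the uniform law on $S^1\times(-1,1)$. The run has mean duration at most $C/r$, and it visits any given disc of radius $r$ centered in $M$ at most $C$ times on average.*

*Proof.* After time $L$, we may treat the mover as stationary. Entries occur at rate $\lambda=2r/|M|$, with uniform entry data $\omega$. Let $G(t)$ be the probability of no entry during time $t$.

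The first entry has density $\lambda G_\omega(t)$ with respect to time and the uniform law of $\omega$. Here $G_\omega(t)$ is the probability that the path traced backward from $\omega$ shows no earlier entry within time $t$.

The first backward flight leaves the disc. Lemma 5, followed by Lemma 1(b), therefore gives $G_\omega(t)=G(t)+o(1)$, uniformly in $t$ and $\omega$. It follows that $-G'=\lambda(G+o(1))$, so $G(t)=e^{-\lambda t}+o(1)$. By Scheffé's lemma, $(\lambda t,\omega)$ converges in total variation to an exponential variable and an independent uniform one.

Consequently, each period of length $L+1/\lambda$ ends the run with conditional probability at least $1/2$. During such a period, a given disc is visited $O(1)$ times on average. This follows from Lemma 5 for the first $L$ time units, and from Lemma 1 and the stationary entry rate afterward. ∎

Next we show that the final test of a step detects both wrong coin tosses and unseen scatterings. Suppose nobody scatters in the short runs of the two handovers. The nominal state of $f$ is then the image of its true state under an isometry $\phi$. This is one of the two isometries taking the true state of $a$ to its nominal state. Define $\phi'$ in the same way for $f'$ and $a'$.

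**Lemma 7.** *Suppose also that the entry data of the two handovers are independent and uniform. Almost surely, the step succeeds only if $\phi=\phi'$ and neither $f$ nor $f'$ scatters between its handover and the test.*

*Proof.* Measure each agent's running time from the end of its handover. Success requires
$$|X_{f'}(\ell')-X_f(\ell-r)|=r.\tag{10}$$

Suppose one of the agents scatters, and let $t>0$ be its remaining running time after its last scattering. Given the other trajectory and its own past, its position in (10) lies on a fixed circle of radius $t$, at an angle that has a density. Unless $t=r$, at most two angles satisfy (10).

Given this agent's handover and future trajectory, its crossing distance has no atoms, because the other nominal line has a density. So $t=r$ has probability zero, as does a scattering exactly at the time in (10). Success with a scattering is therefore a null event.

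Now suppose neither agent scatters, and fix one of the four possible pairs $(\phi,\phi')$. Let $v$ be the nominal heading of $f$. Equation (10) becomes
$$|\phi\phi'^{-1}(x)-x+rv|=r.$$
The pair $(x,v)$ has a density. If $\phi\ne\phi'$, then $\phi\phi'^{-1}(x)\ne x$ for almost every $x$, and for each such $x$ at most two headings $v$ solve the equation. ∎

If agent 2 scatters while the base is laid, the true angle between the two base headings almost surely differs from the nominal one. Then $\phi\ne\phi'$, and the attempt fails.

Otherwise one isometry $\Phi$ matches both base states. It is unique, since the headings are almost surely not parallel. The same uniqueness holds for every later pair of stations. By induction, each successful step has $\phi=\phi'=\Phi$, so all outputs lie in $\Phi(M)$.

This leads to an *ideal process*, which does not involve $r$.

- A handover places the spare agent at the station with a uniform heading, and succeeds with probability $q(\theta)$.
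- A step succeeds if both handovers succeed, both coins are right, the true rays cross at distances below 1, and neither agent scatters before the crossing. It outputs the true crossing point.
- A base attempt starts from a uniform state. It succeeds if its handover succeeds, agent 2 does not scatter, and its step succeeds.

**Lemma 8.** *For each $\eta\in(0,1)$ there is $C=C(M,\eta)$ such that, for all $\delta\in(0,1/2)$, the output of the ideal process after $C\delta^{-2}\log(1/\delta)$ steps is $\delta/2$-dense with probability at least $1-\eta$.*

*Proof.* Base attempts are independent and succeed with positive probability. Condition on the base, with positions $x_{-1}$ and $x_0$. Almost surely the segment between them is interior to $M$, and $q$ is positive at the angle between their headings.

Consider a step whose segments to a point $x$ are interior to $M$ and have lengths $\ell,\ell'<1$. Let $\theta,\theta'$ be the handover angles and $\gamma$ the crossing angle. Changing variables from the two headings to $x$, we find that the step succeeds at $x$ with density
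$$\frac{q(\theta)\,q(\theta')\sin\gamma}{16\pi^2\,\ell\ell'}\,e^{-\ell-\ell'}.\tag{11}$$

Given $x\in M$, take a smooth regular curve through the interior from $x_0$ to $x$, starting along the heading of agent 2. If $x\in\partial M$, let it arrive along the normal. Inscribe a fine polygon $x_0,\dots,x_k=x$. Perturb its inner vertices so that no three consecutive points of $x_{-1},\dots,x_k$ are collinear.

Along this polygon, the first handover angle at $x_{-1}$ is close to the base angle, and all the others are close to 0. Hence (11) is bounded below for all nearby polygons with last vertex in the interior of $M$. When $x\in\partial M$, their final segments stay in the interior because they are nearly normal to the wall.

The $k$th output of an expedition thus has density bounded below on a neighborhood of $x$ in $M$. By compactness and (G1), an expedition reaches any given disc $B(x,\delta/4)$, $x\in M$, with probability at least $c_*\delta^2$. The constant $c_*$ depends on the base but is almost surely positive. It therefore exceeds some $c(M,\eta)>0$ with probability at least $1-\eta/3$.

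Given the base, expeditions are independent. By a union bound over a $\delta/4$-net, $C\delta^{-2}\log(1/\delta)$ of them suffice, except with probability $\eta/3$. Each step fails with probability at least $3/4$, so an expedition has at most $4/3$ steps on average. Markov's inequality completes the proof. ∎

**Theorem 3 (Mapping with a bounded number of encounters).** *For every environment $M$ and $\eta\in(0,1)$, there are constants $C,C'$ with the following property. Let $\delta\in(0,1/2)$, let $r<r_0(M,\eta,\delta)$, and run the six-agent feedback protocol for $k=\lceil C\delta^{-2}\log(1/\delta)\rceil$ steps. With probability at least $1-\eta$:*

*(a) the output is congruent to a $\delta$-dense subset of $M$;*

*(b) at most $C'k$ encounters occur in total, and the elapsed time is at most $C'k/r$.*

*Proof.* Choose $k$ by Lemma 8, applied with $\eta/3$, and keep it fixed as $r\to0$. Couple the real and ideal processes using the same base states, entry data, coins, base lengths and turn clocks. We claim that, with probability $1-o(1)$, the same steps succeed and corresponding stations are $o(1)$ apart. The proof is by induction on the steps.

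Ideal stations are interior points. Real stations are therefore farther than $\sqrt r$ from the wall with probability $1-o(1)$. This also holds for agent 2 when it scatters during a base attempt. Indeed, up to an error $o(1)$, its law after the handover is dominated by $\sigma$, and further motion preserves that domination.

Lemma 6 now allows the entry data to be coupled. A scattering during the short runs of a handover has probability $O(r)$. By Lemma 7, a real step then almost surely succeeds only with the right coins and no scattering before the test. Under those conditions it does succeed, provided its handovers succeed and its crossing is admissible.

The remaining differences are displacements of order $r$. In the limit they affect the outcome only in degenerate cases: parallel rays, a segment of length 0 or 1, a turn at its endpoint, or a segment tangent to or ending on the wall. All of these have probability zero in the ideal process. This proves the claim, and (a) follows from Lemma 8.

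While the stations stay farther than $\sqrt r$ from the wall, Lemmas 5 and 6 apply to every run and each of the five stopped agents. Each step therefore has conditional mean cost at most $C$ encounters and $C/r$ time. Markov's inequality gives (b). ∎

The order $1/r$ of the time is optimal for a fixed team. Until the first encounter, the commands do not depend on the positions. Sampling time at spacing $r$ shows that an encounter occurs by time $t$ with probability $O(N^2r(t+r))$. Up to time $o(1/r)$, the record is therefore empty with probability $1-o(1)$, in every environment.

## VII. Topological Inference

With coordinates in hand, the Isomap argument [18] and the homology inference argument of [19] apply.

**Corollary 2.** *Let $\delta$ be small enough for $M$, and let $P$ be the output on the event of Theorem 3. Join points of $P$ at Euclidean distance at most $\delta^{1/3}$, and let $d_P$ be the resulting shortest-path length. Then*
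$$d_{GH}\big((P,d_P),(M,d_M)\big)\le C\delta^{2/3}.$$
*The persistence diagrams are at bottleneck distance at most $2C\delta^{2/3}$. For each $j$, the rank of $H_j(P^\delta)\to H_j(P^{2\delta})$ is the $j$th Betti number of $M$.*

*Proof.* Identify $P$ with its copy in $M$, and put $\tau=\delta^{1/3}$. By (G3), $d_M\le(1+C\tau^2)d_P$.

Conversely, cut a geodesic into $O(1/\tau)$ arcs of length at most $\tau/2$, and move each cut point to a nearest point of $P$. This gives $d_P\le d_M+C\delta/\tau$. The first claim follows, and stability [16] gives the second.

Finally,
$$M\subset P^\delta\subset M^\delta\subset P^{2\delta}\subset M^{2\delta}.$$
The stated map factors through $H_j(M^\delta)$, and the map $H_j(M)\to H_j(M^{2\delta})$ factors through it. By (G4), its rank is that of $H_j(M)$. ∎

## VIII. Conclusion and Future Work

For passive teams of at most $r^{-1+\epsilon}$ agents in our model, the encounter metric of [1] already has the best possible exponent: mapping takes $r^{-1+o(1)}$ encounters. Using the same start and stop commands in feedback makes the number of encounters independent of $r$. For a fixed team, it also reduces the time from $r^{-2+o(1)}$ to the optimal order $r^{-1}$.

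The results are asymptotic, and the constants may be very large when the domain spans many free paths. The lower bound does not cover teams of about $1/r$ agents or more. The analysis of the protocol relies on exact times, instant commands, preserved headings and diffuse walls. The main open question is how much of the gain survives when times are known only to within $r$, or when an agent's heading drifts while it is stopped.
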